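\documentclass[12pt]{article}
\usepackage[margin=25truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\def\ep{\varepsilon}
\def\ka{\kappa}
\def\R{\mathbb{R}}
\def\Vc{\mathcal{V}}
\def\Tc{\mathcal{T}}
\def\Ac{\mathcal{A}}
\def\Lc{\mathcal{L}}
\def\Hc{\mathcal{H}}
\def\Nc{\mathcal{N}}
\def\IC{\mathrm{IC}}
\def\RSS{\mathrm{RSS}}
\def\jh{\hat{\jmath}}
\def\beh{\hat{\beta}}
\def\bet{\tilde{\beta}}

\begin{document}
\title{A Variant of the RIC That Is Consistent\\ Whenever Consistency Is Possible}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the designs in which the variables of a linear regression can be selected consistently when the dependence of the errors is known only through a symmetry, such as stationarity or exchangeability within clusters. Our criteria evaluate the residual likelihood at a least favorable covariance matrix, and no covariance is estimated. There are three main results. First, if consistent selection is possible for each known normal error distribution with the given symmetry, then one criterion is consistent for all errors that have this symmetry and a logarithmic moment. Neither mixing nor ergodicity is needed. Second, the worst-case increment of the determinant penalty of the residual likelihood gives the order of the minimax selection error in finite samples, even under infinite variance. Third, for time series the condition is explicit: no linear combination involving a variable under selection may be a Fourier--Stieltjes sequence. Thus, a dummy variable can be selected if and only if it is not eventually periodic. We also give the necessary and sufficient condition for normal errors with an arbitrary spectral density.
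\end{abstract}

\section{Introduction}

Consistency is the property that separates the BIC (Schwarz, 1978) from the AIC (Akaike, 1974), and for regression with independent errors it has been well understood since Nishii (1984). For correlated errors, Shi and Tsai (2002) introduced the residual information criterion (RIC); see Leng (2007) for a criticism of its derivation. Kawakubo, Kubokawa and Srivastava (2015) obtained the RIC from the marginal likelihood under a uniform prior. Their consistency theorem assumes that the covariance matrix belongs to a known parametric family, such as a variance components model or an ARMA model, and that its parameter is estimated consistently.

\medskip
Other results replace the parametric family by conditions that limit the dependence: martingale differences (P\"otscher, 1989), a rate of decay for long memory (Ing and Wei, 2006), or functional dependence measures (Wu and Wu, 2016). Nguyen (2023) and Mendes (2026) give recent general sufficient conditions. In applications, however, the reason for adopting an ARMA model is often only that the errors are thought to be stationary. The reason for adopting a nested error model is that clusters, and units within clusters, are thought to be exchangeable. We ask when such a symmetry alone is enough to identify the relevant variables. The plug-in method cannot answer this, because the covariance may not be estimable from a single realization, and may not exist.

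\medskip
The answer is contained in the term $\log|X^\top V^{-1}X|$ of the criterion of Kawakubo et al.\ (2015). Let $\log\ka_k^2$ be the smallest amount by which variable $k$ increases this term, as $V$ ranges over the correlation matrices allowed by the symmetry. We prove three things. First, consistent selection is possible if and only if $\ka_k\to\infty$ for every variable under selection. In that case a single criterion works for all errors with the symmetry and $E\log(1+|\ep_t|)<\infty$. Second, $1/\ka_k$ is the order of the smallest detectable coefficient at every sample size, for normal errors and for heavy-tailed errors alike. Third, the condition can be made explicit. For example, under arbitrary stationary errors, the effect of an on--off intervention can be detected exactly when its schedule is not eventually periodic, and a level shift in the middle of the sample has $\ka_k=\pi^{-1}\log n+O(1)$. To our knowledge, necessary and sufficient conditions of this kind have not been given before.

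\medskip
Section \ref{sec:gen} sets up the framework and discusses related work. Section \ref{sec:app} constructs the criteria, works out examples and states the theorems. Section \ref{sec:dis} lists what remains open. The proofs are in the appendices.

\section{General}\label{sec:gen}

\subsection{Conventional criteria with a plug-in covariance}

Consider the model
\[
y_t=x_t^\top\beta+\ep_t\quad(t=1,\dots,n),\qquad\text{or}\qquad y=X\beta+\ep,
\]
where $x_1,x_2,\ldots\in\R^p$ are nonrandom and $n$ is large enough that $X$ has rank $p$. A nonempty set $\omega\subseteq\{1,\dots,p\}$ indexes the variables under selection. The others, such as an intercept, belong to every model. The candidates are the subsets $j\subseteq\omega$, and the true model is $j_*=\{k\in\omega:\beta_k\ne0\}$. A rule $\jh$ is a sequence of measurable functions of $(y_1,\dots,y_n)$, which may depend on the design. It is \emph{consistent} for an error distribution if $P(\jh=j_*)\to1$ for every $\beta\in\R^p$.

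If $\ep\sim\Nc_n(0,\sigma^2V)$, integrating out $\beta$ gives the residual likelihood $f_r$ of Patterson and Thompson (1971):
\[
-2\log f_r=(n-p)\log(2\pi\sigma^2)+\log|V|+\log|X^\top V^{-1}X|
+\sigma^{-2}\min_\beta\,(y-X\beta)^\top V^{-1}(y-X\beta).
\]
Let $X_{-k}$ be $X$ without its $k$th column, and let $\beh_k(V)$ be the generalized least squares estimator of $\beta_k$. Deleting variable $k$ changes $-2\log f_r$ by
\begin{equation}\label{eq:koo}
\frac{J_k(V)\beh_k(V)^2}{\sigma^2}-\log\frac{J_k(V)}{2\pi\sigma^2},
\qquad
J_k(V)=\frac{|X^\top V^{-1}X|}{|X_{-k}^\top V^{-1}X_{-k}|}.
\end{equation}
The conventional criteria substitute estimates for $V$ and $\sigma^2$.

\subsection{Proposed approach}

We regard the labels $1,2,\dots$ as distinct points of a set of sites $\Tc$, on which a group $G$ acts transitively. Not every site need be observed. The errors are \emph{invariant} if they are part of a random field $(\ep_t)_{t\in\Tc}$ that has the same distribution as $(\ep_{gt})_{t\in\Tc}$ for all $g\in G$. This includes stationary series, stationary or isotropic spatial fields, and nested or crossed exchangeable arrays. The errors need not be centered.

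Let $\Vc$ be the set of real positive semidefinite kernels on $\Tc$ with $V(t,t)=1$ and $V(gs,gt)=V(s,t)$. It is convex, and compact under pointwise convergence. It contains the identity kernel and the constant kernel. Let $\Vc_n$ consist of the restrictions of these kernels to the first $n$ sites. Writing $\preceq$ for the positive semidefinite order, define for $w,a\in\R^n$
\[
\|w\|=\min\{c\ge0: ww^\top\preceq c^2V\text{ for some }V\in\Vc_n\},
\qquad
\|a\|_*=\max_{V\in\Vc_n}(a^\top Va)^{1/2}.
\]
We use $|\cdot|_1$ and $|\cdot|_2$ for the $\ell_1$ and Euclidean norms, and $\circ$ for the entrywise product. Functions are applied to vectors entrywise.

\begin{lem}\label{lem:norm}
$\|\cdot\|$ is a norm whose dual is $\|\cdot\|_*$, and $\|w\|^2$ is the infimum of $w^\top V^{-1}w$ over nonsingular $V\in\Vc_n$. Moreover,
\begin{equation}\label{eq:alg}
\|w\circ z\|\le\|w\|\,\|z\|,\qquad \|a\circ w\|_*\le\|a\|_*\|w\|.
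\end{equation}
If the errors are invariant and $\phi$ is a real measurable function with $E\phi(\ep_1)^2<\infty$, then
\begin{equation}\label{eq:var}
E\{a^\top\phi(\ep)\}^2\le\|a\|_*^2\,E\phi(\ep_1)^2.
\end{equation}
\end{lem}

Thus, $\|w\|^2$ is the least information that a signal $w$ carries in invariant normal noise of unit variance. We measure the information on variable $k$ by
\[
\ka_k=\min\{\|X\delta\|:\delta\in\R^p,\ \delta_k=1\}.
\]
For an infinite sequence $w$, the norm $\|(w_1,\dots,w_n)\|$ is nondecreasing in $n$. We call $w$ \emph{confounded} if this norm stays bounded.

\subsection{Other approaches to unknown dependence}

Preinerstorfer and P\"otscher (2016) showed that the usual autocorrelation-robust tests can have size one over rich classes of covariances, and P\"otscher and Preinerstorfer (2018) gave conditions under which their size can be controlled. Tests that are valid under symmetry alone include those of Lei and Bickel (2021) for exchangeable errors and Harris (2020) for stationary series. These works concern particular tests, whereas we ask what any procedure can achieve. Dembo and Peres (1994) treat the latter type of question for independent samples.

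\medskip
Several of our tools are classical. Least favorable covariances are the basis of minimax robust filtering (Kassam and Poor, 1985), and the finite-variance part of our theory is a convex duality argument of that kind. The detectability of a signal in known normal noise goes back to Grenander (1950). The dual description of Fourier--Stieltjes transforms is the Bochner--Eberlein criterion (Eberlein, 1955), and (\ref{eq:alg}) is a finite form of the fact that these transforms form a Banach algebra (Eymard, 1964). Sine score functions appear in Andrews (1974) and Chambers and Heathcote (1981). The new step is to use the algebra property to control such a nonlinear score under unrestricted dependence.

\section{Application to Linear Regression Models}\label{sec:app}

\subsection{Criteria}

Fix a working scale $\sigma_0>0$. It need not be related to the true scale of the errors.

\bigskip
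\noindent\textbf{[i] Errors with finite variance.}
For each variable, we evaluate (\ref{eq:koo}) at the covariance that is least favorable to it. Let $e_k$ be the $k$th unit vector.

\begin{prp}\label{prp:lin}
The infimum of $J_k(V)$ over nonsingular $V\in\Vc_n$ is $\ka_k^2$. There is a vector $a_k$ with $X^\top a_k=e_k$ and $\|a_k\|_*=1/\ka_k$. For some $V_k\in\Vc_n$, the estimator $\beh_k=a_k^\top y$ is best linear unbiased under covariance $V_k$, with variance $1/\ka_k^2$.
\end{prp}

We select the model that minimizes
\[
\IC_L(j)=\sum_{k\in\omega\setminus j}\frac{\ka_k^2\beh_k^2}{\sigma_0^2}
+\sum_{k\in j}\log\frac{\ka_k^2}{2\pi\sigma_0^2}.
\]
When $V_k$ is nonsingular, this retains variable $k$ exactly when (\ref{eq:koo}) is positive at $(V_k,\sigma_0^2)$. Deleting one variable at a time from the full model is the device of Nishii, Bai and Krishnaiah (1988).

\bigskip
\noindent\textbf{[ii] Errors with heavy tails.}
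Linear estimators are now useless. With bounded regressors and independent Cauchy errors, any $a^\top y$ with $X^\top a=e_k$ is Cauchy with scale $|a|_1\ge1/\sup_t|x_{tk}|$. We therefore replace $\beh$ by an estimator that applies a sine score at successively finer scales.

By Auerbach's lemma and the Hahn--Banach theorem, there are a basis $w_1,\dots,w_p$ of the column space of $X$ and vectors $b_1,\dots,b_p\in\R^n$ such that
\[
\|w_l\|=\|b_l\|_*=b_l^\top w_l=1,\qquad b_l^\top w_m=0\quad(l\ne m).
\]
Fix $p$ linearly independent rows of $X$, and let $Hy$ be the vector in the column space that agrees with $y$ in those rows. Take an integer $K\ge0$ with $2^K\ge p^{1/2}\sum_l|H^\top b_l|_1$. Given $s>0$, put $s_r=2^rs$ and $\mu^{(K+1)}=Hy$, and compute
\begin{equation}\label{eq:iter}
\mu^{(r)}=\mu^{(r+1)}+s_r\sum_{l=1}^pw_l\,b_l^\top\sin\Big(\frac{y-\mu^{(r+1)}}{s_r}\Big),
\qquad r=K,K-1,\dots,0.
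\end{equation}
Define $\bet$ by $X\bet=\mu^{(0)}$.

\begin{thm}\label{thm:sine}
For every group $G$, every design, every $\beta$, all invariant errors and all $s>0$,
\[
P\Big(\max_k\ka_k|\bet_k-\beta_k|>s\Big)\le P\big(\|X(\bet-\beta)\|>s\big)
\le830\,p^3\,E\log(1+\ep_1^2/s^2).
\]
\end{thm}

The right side involves only the marginal distribution of one error, and does not depend on $n$. We define $\IC_S$ by replacing $\beh_k$ in $\IC_L$ with $\bet_k$, computed with
\[
s=\sigma_0\big\{\log(e+\min\nolimits_{k\in\omega}\ka_k)\big\}^{1/4}.
\]

\subsection{Typical examples of the symmetry}

The following examples are the distribution-free versions of the variance components and ARMA models considered by Kawakubo et al.\ (2015).

\bigskip
\noindent\textbf{[1] Nested errors.}
The sites are the pairs $(l,m)\in\mathbb{N}^2$. The group permutes the clusters $l$ and, separately in each cluster, the units $m$. An invariant kernel equals some $\rho_1$ within clusters and $\rho_0$ between clusters. The variances of large averages, and of contrasts between two large clusters, show that $0\le\rho_0\le\rho_1\le1$. Hence $\Vc$ has three extreme points, and
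\[
\|a\|_*^2=\max\Big\{\Big(\sum_{l,m}a_{lm}\Big)^2,\ \sum_l\Big(\sum_ma_{lm}\Big)^2,\ \sum_{l,m}a_{lm}^2\Big\}.
\]
By duality, $\|w\|$ is the minimum of $|c|+|u|_2+|v|_2$ over the decompositions $w_{lm}=c+u_l+v_{lm}$ on the observed sites. A diagonal argument shows that $w$ is confounded exactly when it has such a decomposition with $u$ and $v$ square summable. The cluster sizes are arbitrary.

\bigskip
\noindent\textbf{[2] Crossed errors.}
Now let the group permute the rows and the columns of $\mathbb{N}^2$. In the same way, $\Vc$ is the convex hull of the constant kernel and the indicators of the same row, the same column and the same cell. For any pattern of observed cells, $w$ is confounded exactly when $w_{lm}=c+u_l+u'_m+v_{lm}$ with $u$, $u'$ and $v$ square summable.

\bigskip
\noindent\textbf{[3] Stationary errors.}
Let $G=\Tc=\mathbb{Z}$, with observations at times $1,\dots,n$. By Herglotz's theorem, the kernels in $\Vc$ are the mixtures of $\cos\{(s-t)\lambda\}$. Therefore,
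\begin{equation}\label{eq:sup}
\|a\|_*=\max_\lambda\Big|\sum_ta_te^{it\lambda}\Big|.
\end{equation}

\begin{prp}\label{prp:ts}
Under stationarity, a sequence $w$ is confounded if and only if it is a Fourier--Stieltjes sequence; that is, $w_t=\int e^{it\lambda}\nu(\mathrm{d}\lambda)$ for all $t\ge1$ and some finite complex measure $\nu$. In a model with an intercept, the slopes have the following values of $\ka_k$.
\begin{itemize}
\item[\rm(a)] For the trend $t$, $\ka_k=(n-1)/2$.
\item[\rm(b)] For the level shift $1\{t>n/2\}$ with $n$ even, $\ka_k=\pi^{-1}\log n+O(1)$.
\item[\rm(c)] For regressors drawn independently from a distribution with finite fourth moments and nonsingular covariance, $\ka_k/\sqrt n$ and $\sqrt n/\ka_k$ are bounded in probability.
\end{itemize}
\end{prp}

By (c), dispensing with a model for the errors costs nothing in rate for randomized designs. By (b), the best worst-case standard error for a level shift is asymptotically $\pi\sigma/\log n$ when the errors have variance $\sigma^2$. The weights that attain it are a tapered form of the ergodic Hilbert transform of Cotlar (1955).

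\subsection{Consistency of the criteria}

We keep $p$ fixed and let $n\to\infty$.

\begin{thm}\label{thm:main}
For every group $G$ and every design, the following are equivalent.
\begin{itemize}
\item[\rm(a)] $\IC_S$ is consistent for all invariant errors with $E\log(1+|\ep_1|)<\infty$.
\item[\rm(b)] $\IC_L$ is consistent for all errors whose kernel $E(\ep_s\ep_t)$ is finite and invariant.
\item[\rm(c)] For each $V\in\Vc$, some rule, possibly depending on $V$, is consistent for $\Nc(0,V)$ errors.
\item[\rm(d)] If $(x_t^\top\delta)_{t\ge1}$ is confounded, then $\delta_k=0$ for all $k\in\omega$.
\item[\rm(e)] $\ka_k\to\infty$ for all $k\in\omega$.
\end{itemize}
\end{thm}

Thus, in any design where our criteria fail, there is a normal error distribution under which no rule is consistent, even with that distribution known. For discrete designs the condition can be checked by inspection, using a theorem of Helson (1955).

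\begin{cor}\label{cor:dummy}
In Example {\rm[3]}, suppose that $x_t$ takes finitely many values. Then {\rm(a)--(e)} hold if and only if no sequence $(x_t^\top\delta)_{t\ge1}$ with $\delta_k\ne0$ for some $k\in\omega$ is eventually periodic. In particular, a single dummy variable added to an intercept can be selected consistently if and only if it is not eventually periodic.
\end{cor}

\begin{remark}
Assuming ergodicity does not weaken the condition. By the ergodic decomposition and dominated convergence, a rule that is consistent for all ergodic errors with finite variance is consistent for all stationary normal errors.
\end{remark}

\begin{remark}
No choice of penalty gives Theorem \ref{thm:main} for a criterion of the form $n\log\RSS_j+c_n\#(j)$, where $\RSS_j$ is the residual sum of squares. Take an intercept and the dummy that equals one when $\lfloor\log_2t\rfloor$ is even. Corollary \ref{cor:dummy} applies, and the sample variance of the dummy stays away from zero. Detecting small coefficients in white noise requires $\limsup c_n/n\le0$. For $n=2^r-1$, the least squares weights of the slope are constant, and at least $1/n$ in absolute value, on the last $2^{r-1}$ observations. The estimated slope therefore has variance at least $1/16$ if the errors are a standardized moving sum of $2^{r-2}$ white noise terms. Choose $n_l\to\infty$ of this form with $c_{n_l}\le4^{-l}n_l$, and let $V^{(l)}$ be the corresponding kernels. Under $\beta=0$ and normal errors with kernel $\sum_{l\ge1}2^{-l}V^{(l)}$, the estimated slope at $n_l$ has variance at least $2^{-l}/16$, while $\RSS_j/n=O_p(1)$. Hence the dummy is wrongly selected with probability tending to one along $n_l$.
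\end{remark}

The numbers $\ka_k$ also govern finite samples. Fix $n$, the design and thresholds $d_k>0$, and put $\tau=\min_{k\in\omega}d_k\ka_k$. Let $\mathcal{B}$ be the set of $\beta$ such that, for each $k\in\omega$, either $\beta_k=0$ or $|\beta_k|\ge d_k$. For a class $\mathcal{E}$ of error distributions, define
\[
R(\mathcal{E})=\inf_{\jh}\ \sup_{\beta\in\mathcal{B},\,\mathcal{E}}P(\jh\ne j_*).
\]
Let $\Phi$ be the standard normal distribution function.

\begin{thm}\label{thm:minimax}
If $\mathcal{E}=\{\Nc(0,\sigma^2V):V\in\Vc\}$, then
\[
\Phi\Big(-\frac{\tau}{2\sigma}\Big)\le R(\mathcal{E})\le2p\,\Phi\Big(-\frac{\tau}{2\sigma}\Big).
\]
If $0<q\le2$ and $\mathcal{E}$ consists of all invariant errors with $E|\ep_1|^q\le\sigma^q$, then
\[
0.3\min\{1,(\sigma/\tau)^q\}\le R(\mathcal{E})\le15000\,p^3q^{-1}(\sigma/\tau)^q.
\]
\end{thm}

Heavy tails change how fast the error probability decreases in $\tau/\sigma$, but for fixed $p$ and $q$ they do not move the detection threshold $\sigma/\ka_k$.

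\medskip
Finally, one may wish to exclude errors with periodic or other singular spectral components. We consider centered stationary normal errors with an arbitrary integrable spectral density, a class that includes ARMA and long memory models. This class is not closed under pointwise limits of covariances, and the answer is different.

Define the following spaces of real sequences indexed by $t\ge1$. The space $\Lc$ consists of the sequences $(x_t^\top\delta)$. The space $\Ac$ consists of the sequences $(\int e^{it\lambda}g(\lambda)\mathrm{d}\lambda)$ with $g$ integrable on $[-\pi,\pi]$. The space $E_\lambda$ is spanned by $(\cos\lambda t)$ and $(\sin\lambda t)$. Call $\lambda\in[0,\pi]$ \emph{saturated} if $E_\lambda\subseteq\Lc+\Ac$, and put
\[
\Hc=\Ac+\sum_{\lambda\text{ saturated}}E_\lambda.
\]
Sequences in $\Ac$ tend to zero and nonzero trigonometric sums do not, so at most $p$ frequencies are saturated.

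\begin{thm}\label{thm:dens}
There is a rule that is consistent for all centered stationary normal errors with a spectral density if and only if $(x_t^\top\delta)_{t\ge1}\in\Hc$ implies $\delta_k=0$ for all $k\in\omega$.
\end{thm}

Here, ignorance of the covariance does have a price. In the model $y_t=\beta+\ep_t$, whether $\beta=0$ can be decided for each known spectral density, but not for an unknown one. With daily data and an intercept in every model, a single day-of-the-week dummy can be selected, but a full set of six cannot.

\section{Concluding Remarks}\label{sec:dis}

We have characterized the designs that allow consistent variable selection under a symmetry of the errors. The characterization is given by the determinant penalty of the residual likelihood, and it is the same for normal and for heavy-tailed errors.

\medskip
Some questions remain. We do not know whether the logarithmic moment can be dropped. The constants and the factor $p^3$ have not been optimized, and we have not studied the numerical performance of the criteria or the choice of $\sigma_0$. The thresholds are optimal in the worst case, and for a design such as the level shift they are conservative under weakly dependent errors. It would be useful to know exactly how much power can be regained in that case without losing consistency for the remaining errors.

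\appendix
\section{Derivations of the Criteria}

\subsection{Proofs of Lemma \ref{lem:norm} and Proposition \ref{prp:lin}}

The set $B=\{w:ww^\top\preceq V\text{ for some }V\in\Vc_n\}$ is compact and symmetric, and contains the Euclidean unit ball. It is convex, because $\Vc_n$ is convex and $w\mapsto(a^\top w)^2$ is convex for each $a$. Hence its gauge $\|\cdot\|$ is a norm. For fixed $V$, the maximum of $a^\top w$ subject to $ww^\top\preceq V$ is $(a^\top Va)^{1/2}$, which identifies the dual norm. For nonsingular $V$, the relation $ww^\top\preceq c^2V$ means $w^\top V^{-1}w\le c^2$. Replacing a general $V$ by $(1-\eta)V+\eta I$ and letting $\eta\to0$ gives the formula for $\|w\|^2$.

By the Schur product theorem, $\Vc$ is closed under entrywise products, and $ww^\top\preceq V$ and $zz^\top\preceq W$ imply
\[
(w\circ z)(w\circ z)^\top=(ww^\top)\circ(zz^\top)\preceq V\circ W.
\]
This is the first inequality in (\ref{eq:alg}). The second follows from $(a\circ w)^\top z=a^\top(w\circ z)$. Finally, the kernel $E\phi(\ep_s)\phi(\ep_t)$ is positive semidefinite and invariant, and its diagonal is constant by transitivity. It is thus $E\phi(\ep_1)^2$ times an element of $\Vc$, which proves (\ref{eq:var}).

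For Proposition \ref{prp:lin}, the Schur complement formula gives $J_k(V)=\min_{\delta_k=1}\delta^\top X^\top V^{-1}X\delta$. Taking the infimum over $V$ yields $\ka_k^2$. The functional $X\delta\mapsto\delta_k$ has norm $1/\ka_k$ on the column space of $X$, and we let $a_k$ be a norm-preserving extension of it. Choose $w=X\delta$ and $V_k$ with $\delta_k=1$ and $ww^\top\preceq\ka_k^2V_k$. Every $a$ with $X^\top a=e_k$ then satisfies
\[
a^\top V_ka\ge(a^\top w)^2/\ka_k^2=1/\ka_k^2\ge a_k^\top V_ka_k. \tag*{$\Box$}
\]

\subsection{Proof of Theorem \ref{thm:sine}}

The first inequality follows from the definition of $\ka_k$. Put $\rho=p^{-1/2}$. For $r=K,\dots,0,-1$, let $A_r$ be the event that
\[
X\beta-\mu^{(r+1)}=s_r\sum_{l=1}^pc_lw_l\quad\text{with}\quad|c|_1\le\rho.
\]
On $A_{-1}$ we have $\|X(\bet-\beta)\|\le\rho s/2\le s$. It suffices to bound the probability that $A_{-1}$ fails.

\medskip
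[Initial value]. Since $X\beta-Hy=-H\ep$, the coefficients for $r=K$ are $c_l=-b_l^\top H\ep/s_K$. The vectors $H^\top b_l$ are supported on the $p$ chosen rows. By the choice of $K$, the event $A_K$ holds if $|\ep_t|\le s$ in those rows. Hence,
\begin{equation}\label{eq:init}
P(A_K^c)\le pP(|\ep_1|>s)\le\frac{p}{\log2}E\log(1+\ep_1^2/s^2).
\end{equation}

[One step]. Suppose that $A_r$ holds for some $r\ge0$, and put $u=\sum_lc_lw_l$, so that $\|u\|\le\rho$. By (\ref{eq:iter}), $X\beta-\mu^{(r)}=s_r\sum_lc_l'w_l$, where
\[
c_l'=b_l^\top\{u-\sin(\ep/s_r+u)\}
=b_l^\top(u-\sin u)-b_l^\top(S\circ\cos u+C\circ\sin u),
\]
with $S=\sin(\ep/s_r)$ and $C=\cos(\ep/s_r)-1$. Since $s_r=2s_{r-1}$, the event $A_{r-1}$ holds if $|c'|_1\le\rho/2$. The power series of the sine and (\ref{eq:alg}) give
\begin{equation}\label{eq:det}
\sum_l|b_l^\top(u-\sin u)|\le p(\sinh\rho-\rho)\le p\rho^3/5=\rho/5.
\end{equation}

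The vector $u$ depends on the errors, so we bound the other term uniformly in $c$. Let $\xi_m=S$ for even $m$ and $\xi_m=C$ for odd $m$. For $m\ge0$ and $I=(l_1,\dots,l_m)\in\{1,\dots,p\}^m$, put
\[
Z_{l,I}=(b_l\circ w_{l_1}\circ\dots\circ w_{l_m})^\top\xi_m.
\]
The vector in parentheses is nonrandom, and its dual norm is at most one by (\ref{eq:alg}). Also, $\sin^2z+(\cos z-1)^2\le\min(4,z^2)$. Therefore, (\ref{eq:var}) gives
\[
EZ_{l,I}^2\le\gamma_r,\qquad\gamma_r=E\min(4,\ep_1^2/s_r^2).
\]
We expand $\cos u$ and $\sin u$ in power series, and each power of $u$ in products of the $w_l$. By the Cauchy--Schwarz inequality and $|c|_2\le\rho$,
\[
\sum_l|b_l^\top(S\circ\cos u+C\circ\sin u)|\le W_r,
\qquad
W_r=\sum_{l=1}^p\sum_{m=0}^\infty\frac{\rho^m}{m!}\Big(\sum_{I\in\{1,\dots,p\}^m}Z_{l,I}^2\Big)^{1/2}.
\]
The variable $W_r$ does not involve $c$. Minkowski's inequality gives
\[
(EW_r^2)^{1/2}\le p\sum_{m\ge0}\frac{(\rho\sqrt p)^m}{m!}\gamma_r^{1/2}=ep\gamma_r^{1/2}.
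\]
By (\ref{eq:det}), the events $A_r$ and $W_r\le\rho/4$ together imply $A_{r-1}$. Consequently,
\begin{equation}\label{eq:step}
P(A_r\setminus A_{r-1})\le P(W_r>\rho/4)\le16e^2p^3\gamma_r.
\end{equation}

[Sum over the steps]. We have $\sum_{r\ge0}\min(4,4^{-r}z^2)\le7\log(1+z^2)$. Indeed, if $z^2\le4$, the sum is $4z^2/3$ and $\log(1+z^2)\ge z^2(\log5)/4$. If $4^N<z^2\le4^{N+1}$ with $N\ge1$, the sum is at most $4N+16/3\le7N\log4$. Adding (\ref{eq:init}) and (\ref{eq:step}) now proves the theorem, because $112e^2+1/\log2<830$. \hfill$\Box$

\subsection{Proof of Proposition \ref{prp:ts}}

If $w_t=\int e^{it\lambda}\nu(\mathrm{d}\lambda)$, then (\ref{eq:sup}) shows that $\|w\|$ is at most the total variation norm of $\nu$. In particular, a sinusoid of unit amplitude has norm at most one. Conversely, let a finite or infinite sequence $w$ satisfy $|\sum a_tw_t|\le c\|a\|_*$ for all finitely supported $a$. The Hahn--Banach and Riesz representation theorems give a measure $\nu$ of norm at most $c$ with $w_t=\mathrm{Re}\int e^{it\lambda}\nu(\mathrm{d}\lambda)$. Averaging $\nu$ with its conjugate reflection removes the real part sign.

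\medskip
(a) The triangular wave of period $4m$ that equals $u$ on $[-m,m]$ is
\[
\frac{8m}{\pi^2}\sum_{l\text{ odd}}(-1)^{(l-1)/2}\,l^{-2}\sin\frac{l\pi u}{2m},
\]
and the absolute values of its coefficients sum to $m$. Hence the vector $u$ with $u_t=t-(n+1)/2$ has $\|u\|\le(n-1)/2$. The estimator $(y_n-y_1)/(n-1)$ has weights of dual norm $2/(n-1)$, which gives the reverse bound.

\medskip
(b) Let $n=2m$, so that the $u_t$ are half-integers. The integral of the Dirichlet kernel gives
\[
1\{t>m\}-\frac12=\frac1{2\pi}\int_0^\pi\frac{\sin(\lambda u_t)}{\sin(\lambda/2)}\,\mathrm{d}\lambda.
\]
By (a) and (\ref{eq:alg}), $\|\sin(\lambda u)\|\le\min\{1,\sinh(\lambda m)\}$. Splitting the integral at $1/m$ yields $\ka_k\le\pi^{-1}\log m+O(1)$. For the reverse bound, take $a_t=(1-|u_t|/m)/u_t$. Then $\sum_ta_t=0$, $\sum_{t>m}a_t=\log m+O(1)$, and
\[
\Big|\sum_ta_te^{it\lambda}\Big|
=4\Big|\sum_{l\text{ odd},\,l<2m}\Big(1-\frac l{2m}\Big)\frac{\sin(l\lambda/2)}l\Big|\le\pi.
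\]
The inequality holds because the sum is $\pi/4$ times a Fej\'er mean of a square wave of height one.

\medskip
(c) The upper bound follows from $\|w\|\le|w|_2$. For the lower bound, write $w_t=c+z_t^\top\delta$, where $z_t$ is the vector of random regressors centered at its expectation, and $|\delta|_2\ge1$. Let $h_t=(1-|t-m|/m)_+$ with $m=\lfloor n/2\rfloor$, and put $F(\lambda)=\sum_th_tz_t^\top\delta\,e^{it\lambda}$. We use $L^q$ norms for normalized Lebesgue measure. The polynomial $\sum_th_te^{it\lambda}$ has $L^1$ norm one, since its modulus is a Fej\'er kernel. Representing $w$ by a measure of norm $\|w\|$ shows that $\sum_th_tw_te^{it\lambda}$ has $L^1$ norm at most $\|w\|$. As the sample mean of $w$ is at most $\|w\|$ in absolute value,
\[
\|F\|_{L^1}\le\|w\|+|c|\le2\|w\|+o_p(1)|\delta|_2.
\]
Uniformly in $\delta$, the law of large numbers gives $\|F\|_{L^2}^2\ge c_1n|\delta|_2^2$ with probability tending to one, for some $c_1>0$. The fourth moments give $\|F\|_{L^4}\le O_p(\sqrt n)|\delta|_2$. H\"older's inequality $\|F\|_{L^1}\ge\|F\|_{L^2}^3/\|F\|_{L^4}^2$ completes the proof. \hfill$\Box$

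\section{Proofs of Theorems \ref{thm:main} and \ref{thm:minimax}}

We use the following consequence of the Neyman--Pearson lemma. For any test between $\Nc_n(\mu,V)$ and $\Nc_n(\mu+w,V)$, the average of the two error probabilities is at least
\begin{equation}\label{eq:np}
\Phi\{-(w^\top V^{-1}w)^{1/2}/2\}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}

Each of (a) and (b) implies (c).

\medskip
[(c) implies (d)]. Let $w=(x_t^\top\delta)$ be confounded, with norms bounded by $c$, and let $\delta_k\ne0$ for some $k\in\omega$. The sets of $V\in\Vc$ such that $ww^\top\preceq c^2V$ on the first $n$ sites are nonempty, compact and decreasing in $n$. Let $V$ belong to all of them. Under the kernel $(V+I)/2$, the quadratic form in (\ref{eq:np}) is at most $2c^2$ for every $n$. The values $\beta=0$ and $\beta=\delta$ have different true models, so no rule is consistent.

\medskip
[(d) implies (e)]. The number $\ka_k$ is nondecreasing in $n$. If it is bounded by $c$, the sets $\{\delta:\delta_k=1,\ \|X\delta\|\le c\}$ are nonempty and decreasing in $n$. They are compact because $X$ has rank $p$. A common point contradicts (d).

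\medskip
[(e) implies (a) and (b)]. The scale $s$ used in $\IC_S$ tends to infinity. Under the assumption in (a), Theorem \ref{thm:sine} and dominated convergence show that $\max_k\ka_k|\bet_k-\beta_k|\le s$ with probability tending to one. Under the assumption in (b), the same holds for $\beh$, because $E\ka_k^2(\beh_k-\beta_k)^2\le E\ep_1^2$. Consider $k\in\omega$ on this event. If $\beta_k=0$, omitting $k$ adds at most $s^2/\sigma_0^2=o(\log\ka_k)$ to the criterion. If $\beta_k\ne0$, omitting it eventually adds at least $\ka_k^2\beta_k^2/(4\sigma_0^2)$. Including it adds $2\log\ka_k+O(1)$. Hence $\jh=j_*$ on this event for large $n$. \hfill$\Box$

\subsection{Proof of Corollary \ref{cor:dummy}}

An eventually periodic sequence is a finite trigonometric sum plus a finitely supported sequence, so it is a Fourier--Stieltjes sequence. The converse for sequences with finitely many values is Helson's theorem, and we recall its short proof. Let $w_t=\int z^t\,\mathrm{d}\nu$ on the unit circle, and suppose that distinct values of $w$ differ by at least $\eta>0$. By the Szeg\H{o}--Kolmogorov theorem (Hoffman, 1962), the infimum of $\int|c|^2\mathrm{d}\mu$ over monic polynomials $c$ is zero for any finite singular measure $\mu\ge0$. Thus, there is a polynomial $c(z)=z^d+\sum_{l<d}c_lz^l$ with $d\ge1$ such that the singular part of $\nu$ contributes less than $\eta/4$ to
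\[
w_{t+d}+\sum_{l<d}c_lw_{t+l}=\int z^tc(z)\,\mathrm{d}\nu
\]
for every $t$. The contribution of the absolutely continuous part tends to zero. For large $t$ the left side is therefore less than $\eta/2$ in modulus, so the block $(w_t,\dots,w_{t+d-1})$ determines $w_{t+d}$. Since there are finitely many blocks, $w$ is eventually periodic. The corollary follows from Proposition \ref{prp:ts} and condition (d). \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:minimax}}

For the upper bounds, select $k$ when its estimate exceeds $d_k/2$ in absolute value. In the normal case, use $\beh_k$, whose standard deviation is at most $\sigma/\ka_k$, and apply the union bound. In the second case, use $\bet$ with $s=\tau/3$. Since $\log(1+z^2)\le(2/q)|z|^q$, Theorem \ref{thm:sine} bounds the error probability by $830p^3(2/q)(3\sigma/\tau)^q$.

For the lower bounds, choose $k\in\omega$ and $\delta$ with $\delta_k=d_k$ and $\|X\delta\|=\tau$. Choose $\beta^0$ with $\beta^0_k=0$ and its other coordinates so large that $\beta^0$ and $\beta^0+\delta$ both lie in $\mathcal{B}$. Their true models differ. By Lemma \ref{lem:norm}, there are nonsingular $V\in\Vc_n$ with $\delta^\top X^\top V^{-1}X\delta$ arbitrarily close to $\tau^2$. Then (\ref{eq:np}) gives the first lower bound.

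For the second, put $\ep=\tau\xi\zeta$, where $\zeta\sim\Nc(0,V)$ and $\xi$ is an independent Bernoulli variable with mean $\alpha=\min\{1,(\sigma/\tau)^q\}$. These errors are invariant, and $E|\ep_1|^q\le\alpha\tau^q\le\sigma^q$. Conditioning on $\xi=1$ gives $R(\mathcal{E})\ge\alpha\Phi(-1/2)\ge0.3\alpha$. \hfill$\Box$

\section{Proof of Theorem \ref{thm:dens}}

Write $V_f$ for the $n\times n$ covariance matrix with entries $\int e^{i(s-t)\lambda}f(\lambda)\mathrm{d}\lambda$.

\subsection{Necessity}

Let $w\in\Ac$ be represented by $g$, and let $f\ge1+|g|$ be even and integrable. The Cauchy--Schwarz inequality gives $(a^\top w)^2\le(\int|g|)\,a^\top V_fa$. Hence,
\begin{equation}\label{eq:cm}
w^\top V_f^{-1}w\le\int|g|\quad\text{for every }n.
\end{equation}

Suppose that $\jh$ is consistent, and fix $k\in\omega$. By (\ref{eq:np}) and (\ref{eq:cm}), $(x_t^\top\delta)\in\Ac$ implies $\delta_k=0$. For a saturated $\lambda$, choose $\delta^1,\delta^2\in\R^p$ and $w^1,w^2\in\Ac$ with
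\[
x_t^\top\delta^1=\cos\lambda t+w_t^1,\qquad x_t^\top\delta^2=\sin\lambda t+w_t^2.
\]
Every $\delta$ with $(x_t^\top\delta)\in\Hc$ is a linear combination of such vectors and of a vector whose sequence lies in $\Ac$. It therefore suffices to show that $\delta_k^1=\delta_k^2=0$.

Assume otherwise. Choose an even integrable $f_0\ge1$ so large that (\ref{eq:cm}) applies to $w^1$ and $w^2$. The set $\mathcal{F}$ of even integrable $f\ge f_0$ is complete in the $L^1$ metric. By consistency, it is the union over $N$ of the closed sets
\[
\mathcal{F}_N=\{f\in\mathcal{F}:P_{\beta=0,f}(k\in\jh)\le1/4\text{ for all }n\ge N\}.
\]
By Baire's theorem, some $\mathcal{F}_N$ contains a neighborhood in $\mathcal{F}$ of some $f_1$. For all small $\eta>0$, it then contains $f_1+\eta^2h$ for every even probability density $h$ on the circle. For fixed $n$, let $h$ concentrate at $\pm\lambda$. The normal distributions converge in total variation, and we obtain $P(k\in\jh)\le1/4$ for all $n\ge N$ when
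\[
y_t=\eta(Z_1\cos\lambda t+Z_2\sin\lambda t)+\ep_t.
\]
Here, $Z_1$ and $Z_2$ are standard normal, $\ep$ has spectral density $f_1$, and the three are independent.

Given $Z_1$ and $Z_2$, compare this distribution with the regression model that has $\beta=\eta(Z_1\delta^1+Z_2\delta^2)$ and spectral density $f_1$. By (\ref{eq:cm}), their total variation distance is at most $C\eta(|Z_1|+|Z_2|)$, with $C$ independent of $n$ and $\eta$. Since $\beta_k\ne0$ almost surely, consistency and dominated convergence give $\liminf P(k\in\jh)\ge1-2C\eta$. This is a contradiction for small $\eta$.

\subsection{Sufficiency}

Fix $k\in\omega$. We construct a consistent linear estimator of $\beta_k$, together with a statistic that tends to zero and bounds the order of its error.

A \emph{filter} is a real polynomial $a(z)=\sum_{t\ge1}a_tz^t$, identified with its coefficient vector. We use two theorems from Hoffman (1962). The first, due to F.\ and M.\ Riesz, states that a measure on the unit circle with $\int z^t\mathrm{d}\nu=0$ for all $t\ge1$ is absolutely continuous. The second, due to Fatou, states that for any compact subset $\Gamma$ of the circle of Lebesgue measure zero, there is a function $h$, continuous on the closed disk and analytic inside, with $h=1$ on $\Gamma$ and $|h|<1$ elsewhere.

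\medskip
[Step 1: a null set of frequencies]. Let $D$ be the space of $\delta$ for which $(x_t^\top\delta)$ is a Fourier--Stieltjes sequence. Choose measures $\nu_\delta$, linear in $\delta\in D$ and invariant under conjugate reflection, with $x_t^\top\delta=\int z^t\mathrm{d}\nu_\delta$. Let $\Lambda=\{e^{\pm i\lambda}:\lambda\text{ saturated}\}$. Let $\nu_\delta^0$ be the singular part of $\nu_\delta$ with its atoms on $\Lambda$ removed. Then $(\int z^t\mathrm{d}\nu_\delta^0)$ is real and differs from $(x_t^\top\delta)$ by an element of $\Hc\subseteq\Lc+\Ac$. By the hypothesis,
\begin{equation}\label{eq:ker}
\nu_\delta^0=0\quad\text{implies}\quad\delta_k=0.
\end{equation}

Let $M$ be the complex span of the $\nu_\delta^0$. If $M=\{0\}$, Theorem \ref{thm:main} applies, so assume that $M\ne\{0\}$. The space $M$ contains no point mass. Indeed, a point mass at $e^{i\lambda}$ would have $e^{i\lambda}\notin\Lambda$, whereas its moments would give $E_\lambda\subseteq\Lc+\Ac$. Distinct unit point masses are at distance two in total variation norm, and $M$ is finite dimensional. Their distance from $M$ is therefore bounded away from zero.

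By inner regularity, for any $\eta>0$ there is a compact null set $\Gamma$, symmetric under conjugation and disjoint from $\Lambda$, such that every $\nu\in M$ has at most a fraction $\eta$ of its total variation outside $\Gamma$. We take $\eta$ so small that restriction to $\Gamma$ is injective on $M$ and its image contains no point mass. Note that $\nu_\delta$ and $\nu_\delta^0$ agree on $\Gamma$.

\medskip
[Step 2: filters on $\Gamma$]. To a filter $g$, associate the real linear functional $Tg:\delta\mapsto\int_\Gamma g\,\mathrm{d}\nu_\delta$ on $D$. If all these functionals vanish at $\delta$, the Riesz theorem shows that $\nu_\delta$ vanishes on $\Gamma$, so $\delta_k=0$ by (\ref{eq:ker}). Hence there is a filter $g_0$ with $Tg_0(\delta)=\delta_k$ on $D$.

The filters in the kernel of $T$ have no common zero $\zeta\in\Gamma$. Otherwise, the real and imaginary parts of $g(\zeta)$ would equal $Tg(\delta)$ and $Tg(\delta')$ for some $\delta,\delta'\in D$ and all $g$. By the Riesz theorem, the restriction of $\nu_\delta+i\nu_{\delta'}$ to $\Gamma$ would then be the point mass at $\zeta$. By compactness, finitely many filters $g_1,\dots,g_m$ in the kernel have no common zero on $\Gamma$.

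Let $h$ be Fatou's function for $\Gamma$. Replacing it by $h(z)\overline{h(\bar z)}$, we may assume that it has real Taylor coefficients. On a neighborhood of $\Gamma$ we have $|g_0|\le C\sum_{l\ge1}|g_l|$ for some $C$, and outside it $h^r\to0$ uniformly as $r\to\infty$. Thus,
\begin{equation}\label{eq:peak}
|g_0h^r|\le C\sum_{l=1}^m|g_lh^r|+o(1)\ \text{ uniformly on the circle},
\qquad
\int g_lh^r\,\mathrm{d}\nu_\delta\to Tg_l(\delta).
\end{equation}

[Step 3: the remaining regressors]. Let $\mathcal{D}$ be the closure of the filters in the supremum norm on the circle. It contains $g_lh^r$ by Fej\'er's theorem. Suppose that $F\in\mathcal{D}$ and $c\in\R^p$ satisfy $c^\top\delta=\int F\,\mathrm{d}\nu_\delta$ for all $\delta\in D$. We claim that $(F,c)$ is a limit of pairs $(a,\sum_ta_tx_t)$ with $a$ a filter.

A continuous linear functional on $\mathcal{D}\times\R^p$ has the form $(F,c)\mapsto\ell(F)-c^\top\delta$. If it vanishes on all these pairs, then $\ell(a)=\sum_ta_tx_t^\top\delta$ for all filters. By Proposition \ref{prp:ts}, $\delta\in D$, and $\ell$ is integration against $\nu_\delta$. The functional therefore vanishes at $(F,c)$, and the Hahn--Banach theorem proves the claim.

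Apply the claim to $F=g_lh^r$. By (\ref{eq:peak}), $c$ can be chosen to tend to $e_k$ for $l=0$ and to $0$ for $l\ge1$. We obtain filters $a_{rl}$ and positive numbers $\eta_r\to0$, all depending only on the design, such that on the circle
\begin{equation}\label{eq:dom}
|a_{rl}-g_lh^r|\le\eta_r\quad(0\le l\le m),\qquad|a_{r0}|\le C\sum_{l=1}^m|a_{rl}|+\eta_r,
\end{equation}
and, once $n$ exceeds their degrees,
\begin{equation}\label{eq:bias}
|X^\top a_{r0}-e_k|_2\le\eta_r,\qquad|X^\top a_{rl}|_2\le\eta_r\quad(1\le l\le m).
\end{equation}

[Step 4: the rule]. Let $r=r(n)\to\infty$ so slowly that these filters have degree at most $n$. Put
\[
Q=\eta_r+\sum_{l=1}^m|a_{rl}^\top y|,
\]
and select variable $k$ when $|a_{r0}^\top y|>Q^{1/2}$.

Let $f$ be the true spectral density, and let $v_l^2=\int|a_{rl}(e^{i\lambda})|^2f(\lambda)\mathrm{d}\lambda$ be the variance of $a_{rl}^\top y$. Since $h^r\to0$ boundedly almost everywhere, (\ref{eq:dom}) gives $v_l\to0$. With (\ref{eq:bias}), this shows that $Q\to0$ in probability. A normal variable with any mean satisfies $P(|a_{rl}^\top y|<\gamma v_l)\le\gamma$ for all $\gamma>0$, so $v_l=O_p(Q)$ for $l\ge1$. By (\ref{eq:dom}) and Minkowski's inequality,
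\[
v_0\le C\sum_{l=1}^mv_l+\eta_r\Big(\int f\Big)^{1/2}=O_p(Q).
\]
Using (\ref{eq:bias}) again, we obtain $a_{r0}^\top y-\beta_k=O_p(Q)=o_p(Q^{1/2})$. The probability of selecting $k$ thus tends to zero if $\beta_k=0$, and to one otherwise. Applying this rule to each $k\in\omega$ completes the proof. \hfill$\Box$

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Akaike, H. (1974). A new look at the statistical model identification. \emph{IEEE Trans.\ Automat.\ Control}, 19, 716--723.

Andrews, D.F. (1974). A robust method for multiple linear regression. \emph{Technometrics}, 16, 523--531.

Chambers, R.L. and Heathcote, C.R. (1981). On the estimation of slope and the identification of outliers in linear regression. \emph{Biometrika}, 68, 21--33.

Cotlar, M. (1955). A unified theory of Hilbert transforms and ergodic theorems. \emph{Rev.\ Mat.\ Cuyana}, 1, 105--167.

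Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. \emph{Ann.\ Statist.}, 22, 106--117.

Eberlein, W.F. (1955). Characterizations of Fourier--Stieltjes transforms. \emph{Duke Math.\ J.}, 22, 465--468.

Eymard, P. (1964). L'alg\`ebre de Fourier d'un groupe localement compact. \emph{Bull.\ Soc.\ Math.\ France}, 92, 181--236.

Grenander, U. (1950). Stochastic processes and statistical inference. \emph{Ark.\ Mat.}, 1, 195--277.

Harris, K.D. (2020). A shift test for independence in generic time series. arXiv preprint.

Helson, H. (1955). On a theorem of Szeg\"o. \emph{Proc.\ Amer.\ Math.\ Soc.}, 6, 235--242.

Hoffman, K. (1962). \emph{Banach Spaces of Analytic Functions}. Prentice-Hall.

Ing, C.-K. and Wei, C.-Z. (2006). A maximal moment inequality for long range dependent time series with applications to estimation and model selection. \emph{Statist.\ Sinica}, 16, 721--740.

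Kassam, S.A. and Poor, H.V. (1985). Robust techniques for signal processing: a survey. \emph{Proc.\ IEEE}, 73, 433--481.

Kawakubo, Y., Kubokawa, T. and Srivastava, M.S. (2015). A variant of AIC based on the Bayesian marginal likelihood. arXiv:1503.07102.

Lei, L. and Bickel, P.J. (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. \emph{Biometrika}, 108, 397--412.

Leng, C. (2007). The residual information criterion, corrected. arXiv:0711.1918.

Mendes, E.F. (2026). Consistent order selection under non-identifiability and dependence. arXiv:2609.23220.

Nguyen, H.D. (2023). PanIC: consistent information criteria for general model selection problems. arXiv:2303.03649.

Nishii, R. (1984). Asymptotic properties of criteria for selection of variables in multiple regression. \emph{Ann.\ Statist.}, 12, 758--765.

Nishii, R., Bai, Z.D. and Krishnaiah, P.R. (1988). Strong consistency of the information criterion for model selection in multivariate analysis. \emph{Hiroshima Math.\ J.}, 18, 451--462.

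Patterson, H.D. and Thompson, R. (1971). Recovery of inter-block information when block sizes are unequal. \emph{Biometrika}, 58, 545--554.

P\"otscher, B.M. (1989). Model selection under nonstationarity: autoregressive models and stochastic linear regression models. \emph{Ann.\ Statist.}, 17, 1257--1274.

P\"otscher, B.M. and Preinerstorfer, D. (2018). Controlling the size of autocorrelation robust tests. \emph{J.\ Econometrics}, 207, 406--431.

Preinerstorfer, D. and P\"otscher, B.M. (2016). On size and power of heteroskedasticity and autocorrelation robust tests. \emph{Econometric Theory}, 32, 261--358.

Schwarz, G. (1978). Estimating the dimension of a model. \emph{Ann.\ Statist.}, 6, 461--464.

Shi, P. and Tsai, C.-L. (2002). Regression model selection---a residual likelihood approach. \emph{J.\ R.\ Stat.\ Soc.\ B}, 64, 237--252.

Wu, W.B. and Wu, Y.N. (2016). Performance bounds for parameter estimates of high-dimensional linear models with correlated errors. \emph{Electron.\ J.\ Stat.}, 10, 352--379.

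\endgroup
\end{document}
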